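# A density-independent convergence factor for the multilevel computation of one-dimensional centroidal Voronoi tessellations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Du and Emelianenko introduced a multilevel method for centroidal Voronoi tessellations of an interval. Their convergence factor is independent of the number $k$ of generators when the density is a small smooth perturbation of a constant. We give a version of the method whose factor is independent of the density as well. It uses cumulative cell masses as unknowns, exact line searches along nodal basis functions, a graded coarsest grid with $O(\log k)$ nodes, and an initial guess no worse than the companding quantizer. For a fixed number of pre-smoothing sweeps, every cycle multiplies the excess energy by at most one constant $r<1$. This holds for all $k\ge3$, all log-concave densities on the line, and all sufficiently small $C^2$ perturbations of a constant density. The size of the coarsest grid has the optimal order: with the same relaxation and an $M$-dimensional coarsest space depending continuously on the iterate, the worst factor over log-concave densities is at least $1-C(M+1)^2/\log^2k$.

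KEY WORDS: centroidal Voronoi tessellations; scalar quantization; log-concave density; multilevel method; coarse space; uniform convergence

## 1. INTRODUCTION

A scalar quantizer consists of a partition $\{\Omega_i\}_{i=1}^k$ of an interval $\Omega$ and of *generators* $\{z_i\}_{i=1}^k$. For a probability density $\rho$ on $\Omega$, its *energy* is

$$\mathscr H=\sum_{i=1}^k\int_{\Omega_i}\rho(x)\,|x-z_i|^2\,dx. \tag{1}$$

At a minimizer, each $\Omega_i$ is the Voronoi region of $z_i$ and each $z_i$ is the centroid of $\Omega_i$. Such a configuration is a *centroidal Voronoi tessellation* (CVT); see Reference [1] for applications.

The classical solvers are the fixed point and shooting methods of Lloyd and Max [2, 3]. For log-concave densities the CVT is unique [4, 5]. Convergence of Lloyd's iteration is studied in References [6, 7], but the iteration slows down as $k$ grows. This motivated the multigrid methods of References [8–11].

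The result closest to ours is Theorem 4.1 of Du and Emelianenko [9], developed in Reference [10]. It asserts a contraction $d_n\le rd_{n-1}$ for a successive subspace correction scheme, with $r$ independent of $k$, when $\rho=1+\varepsilon g$ with $g$ smooth and $\varepsilon$ small. Reference [11] demonstrates uniform convergence of a related method on further examples. The general theory of subspace correction [12, 13] gives rates in terms of a constant of strong convexity. It cannot give one rate for all log-concave densities, because the Hessian at the optimum may be singular, as it is for the Laplace density with even $k$.

Our objective is a factor that depends on neither $k$ nor $\rho$. We keep the V-cycle of Reference [9] and make three changes.

* We minimize the energy itself, written in terms of cumulative cell masses, in place of a squared preconditioned residual.
* The two end basis functions of each coarse level are replaced by one solve on a geometrically graded coarsest grid.
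* The initial guess is compared with the companding quantizer of Panter and Dite [14], and the better of the two is kept.

Theorem 3.1 gives a single factor for the densities of Reference [9] and for all log-concave densities. The latter need not be smooth, bounded away from zero or compactly supported. Theorem 4.1 shows that, for this relaxation and for coarse spaces depending continuously on the iterate, such a factor requires a coarsest space of dimension of order $\log k$.

Several tools are borrowed. The concavity of the density-quantile function is standard [15], and quantizers are described by their cell masses in, for example, Reference [16]. The convexity in Lemma 2.1 rests on the inequality behind the classical uniqueness proofs, and we claim no novelty for it or for the companding estimates. We also use the hierarchical basis [17], the pattern of proof of Reference [12], and the principle that a coarse space must contain the modes of low energy [18].

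Section 2 analyses the energy. Section 3 presents the algorithm and proves its convergence, and Section 4 proves the lower bound.

## 2. THE ENERGY IN MASS COORDINATES

### 2.1. Some technical lemmas

We consider two classes of probability densities.

* **(LC)** $\rho$ is log-concave on $\mathbb R$, and $\Omega$ is the interior of its support.
* **(P)** $\Omega=(0,1)$ and $\rho$ is proportional to $1+\varepsilon g$, with $\|\varepsilon g\|_{C^2}\le\varepsilon_0$. The absolute constant $\varepsilon_0>0$ is chosen in Lemmas 2.7 and 3.3.

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise. We write $\hat s=\min(s,1-s)$ and $\Delta v_i=v_i-v_{i-1}$.

Let $Q$ be the inverse distribution function. On $(0,1)$ put $I=\rho\circ Q$ and $\mu=-I''$, and set $I(0)=I(1)=0$. Then $Q'=1/I$ and $I'=(\log\rho)'\circ Q$. In class (LC), $I$ is positive and concave on $(0,1)$, so $\mu$ is a nonnegative measure. In class (P), $|I'|+|I''|\lesssim\varepsilon_0I$. In both classes, therefore,

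$$-\frac1{1-s}\le\frac{I'(s)}{I(s)}\le\frac1s,\qquad |\mu|([a,b])\le2\max_{[a,b]}\frac{I(s)}{\hat s}\quad(0<a\le b<1). \tag{2}$$

In particular, $I(s)/s$ is nonincreasing and $I(s)/(1-s)$ is nondecreasing.

A *cell* is an interval $(a,b)\subset(0,1)$. Its mass is $p=b-a$, and we write $I_\theta=I(a+\theta p)$ and $\bar I=I_{1/2}$. The two monotonicity properties give

$$2\hat\theta\,\bar I\le I_\theta\le2\bar I\qquad(0<\theta<1). \tag{3}$$

The energy of the cell is $c(a,b)=\int_a^b(Q-z)^2ds$, where $z=p^{-1}\int_a^bQ\,ds$ is the centroid. We minimize the continuous function

$$E(u)=\sum_{i=1}^kc(u_{i-1},u_i)\quad\text{on}\quad \mathbf W=\{0=u_0\le u_1\le\dots\le u_k=1\},\qquad k\ge3.$$

Its minimum $E^*$ is the minimum of (1). We denote the cells by $V_i=(u_{i-1},u_i)$ and their masses by $p_i$. The cells $V_1,V_k$ are *end cells* and the others are *interior cells*. All directions $v$ satisfy $v_0=v_k=0$.

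**Lemma 2.1**
Where all $p_i>0$, the function $E$ is $C^2$, and $E'(u)=0$ exactly at the CVTs. With $w_i=v_i/I(u_i)$ and $w_0=w_k=0$,

$$E''(u)[v,v]=2\sum_{i=1}^kp_i\Big\{\alpha_i\beta_i(\Delta w_i)^2+\kappa_i\big(\alpha_iw_{i-1}^2+\beta_iw_i^2\big)\Big\}, \tag{4}$$

where, for a cell $(a,b)$,

$$\alpha=\int_0^1\frac{(1-\theta)I(a)}{I_\theta}d\theta,\qquad\beta=\int_0^1\frac{\theta I(b)}{I_\theta}d\theta,\qquad\kappa=1-\alpha-\beta.$$

In class (LC), $E$ is convex on $\mathbf W$ and

$$\kappa\ge\frac1{4p\bar I}\int_{(a,b)}(x-a)(b-x)\,\mu(dx). \tag{5}$$

*Proof*
Let $L=z-Q(a)=p\alpha/I(a)$ and $R=Q(b)-z=p\beta/I(b)$. Then $c_a=-L^2$, $c_b=R^2$, $z_a=L/p$ and $z_b=R/p$. In end cells only the free endpoint is varied. Thus $\partial_iE=R_i^2-L_{i+1}^2$, which vanishes exactly when $Q(u_i)$ is the midpoint of the adjacent centroids.

Differentiating again, the contribution of cell $i$ is

$$2p\big[\alpha w_{i-1}^2+\beta w_i^2-(\alpha w_{i-1}+\beta w_i)^2\big],$$

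which rearranges to (4). Next,

$$\kappa=\int_0^1\frac{I_\theta-(1-\theta)I(a)-\theta I(b)}{I_\theta}\,d\theta. \tag{6}$$

In class (LC), the numerator is at least the gap between $I$ and its chord, formed with one-sided limits at $0$ and $1$. This gap is nonnegative and has integral $(2p)^{-1}\int(x-a)(b-x)\,d\mu$. Together with (3) this proves (5), and convexity follows. □

For the Laplace density, $I(s)$ is proportional to $\hat s$. If $k$ is even, the symmetric optimum has $\kappa_i=0$ for all $i$. Then $v=I(u)$ is a null vector of (4).

A dilation of $\Omega$ multiplies $E$ and $I$ by constants and does not affect our algorithm. We use it to normalize

$$\sigma=I^{2/3},\qquad Y(s)=\int_0^s\frac{dt}{\sigma(t)},\qquad Y(1)=k.$$

The *length* of a cell will always mean $h=Y(b)-Y(a)$, so that $\sum h_i=k$. The companding quantizer is $u_i^\circ=Y^{-1}(i)$. Put $N=\min(Y,k-Y)$ and $\tilde\mu=\sigma^{-1/2}|\mu|$.

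**Lemma 2.2**
We have $\hat s\asymp N\sigma$ and $|d\log\sigma|\le2\,dY/N$. For every $t>0$, $\tilde\mu(\{N\ge t\})\lesssim1/t$.

*Proof*
By symmetry let $s\le\frac12$. By (2), $I(x)\ge xI(s)/s$ on $(0,s)$ and $I(x)\le2I(s)$ on $(0,2s)$. Hence $Y(s)\le3s/\sigma(s)$, and both $Y(s)$ and $k-Y(s)$ are at least $2^{-2/3}s/\sigma(s)$. This proves the first claim, and the second follows from $|I'|\le I/\hat s$.

The set $\{t\le N\le2t\}$ consists of at most two intervals, and $\sigma$ varies by a bounded factor on each. By (2), the $|\mu|$-measure of each is $O(\sigma^{1/2}/t)$. Summing over $t,2t,4t,\dots$ gives the last claim. □

**Lemma 2.3**
Let $V=(a,b)$ be a cell of length $h$.

1. We have $c(a,b)\asymp h^3$ and $p\asymp h\bar I^{2/3}$. A subinterval of mass $\theta p$ has length $\gtrsim\theta h$.
2. There are absolute $c_0,\theta_0\in(0,1)$ with the following property. Cutting $V$ into equal masses lowers the energy by at least $c_0h^3$. A cut leaving a part of length at most $\theta_0h$ lowers it by at most $c_0h^3/2$.
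3. If $N\ge h$ on $V$, then $|12c(a,b)-h^3|\lesssim h^4\big(\tilde\mu(V)+\int_VN^{-2}dY\big)$.

*Proof*
With $G(\theta,\theta')=\min(\theta,\theta')-\theta\theta'$, the formula for the variance of a function of a uniform variable gives

$$c=p^3\int_0^1\!\!\int_0^1\frac{G(\theta,\theta')}{I_\theta I_{\theta'}}\,d\theta\,d\theta',\qquad h=p\int_0^1I_\theta^{-2/3}d\theta. \tag{7}$$

Part 1 follows from (3), since $G/(\hat\theta\hat\theta')$ and $\hat\theta^{-2/3}$ are integrable.

A cut at $a+\theta p$ lowers the energy by $p\theta(1-\theta)(z_+-z_-)^2$, where the two new centroids satisfy

$$z_+-z_-=p\int_0^1\min\Big(\frac{\theta'}{\theta},\frac{1-\theta'}{1-\theta}\Big)\frac{d\theta'}{I_{\theta'}}.$$

By (3), the decrease is $\gtrsim h^3$ for $\theta=\frac12$, and it is always $\lesssim\hat\theta\log^2(1/\hat\theta)\,h^3$. With part 1 this proves part 2.

For part 3 write $I_\theta=\bar I(1+f(\theta))$. On $V$ the function $N$ varies by at most a factor 2. Lemma 2.2 gives $1+f\asymp1$ and $|f|\lesssim h/N$. Expanding (7),

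$$12c-h^3=\frac{p^3}{\bar I^2}\Big(\int_0^1\big(2-12\theta(1-\theta)\big)f(\theta)\,d\theta+O(h^2/N^2)\Big).$$

The kernel annihilates affine functions, and $f$ differs from its chord by at most $p|\mu|(V)/\bar I\asymp h\tilde\mu(V)$. □

### 2.2. Analysis of partitions with low energy

**Lemma 2.4**
We have $E^*\asymp k$, and there is an absolute $A\geq1$ such that $u^\circ$ belongs to $S=\{u\in\mathbf W:E(u)\le E^*+A\}$. Every $u\in S$ satisfies $\sum_i(h_i-1)^2\lesssim1$.

*Proof*
Suppose first that $\max h_i\le H$, where $H\ge1$. The cells meeting $\{N<H\}$ have total length at most $4H$. Use Lemma 2.3(1) for these cells, and Lemmas 2.3(3) and 2.2 for the others. This gives

$$\Big|12E(u)-\sum h_i^3\Big|\lesssim H^3. \tag{8}$$

For any $u$, two adjacent cells have total length at most $2k/(k-1)\le4$. Merge them, and cut the longest resulting cell into equal masses. By Lemma 2.3,

$$E^*\le E(u)+C-c_0\max h_i^3.$$

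So $\max h_i$ is bounded in terms of $E(u)-E^*$ alone. Finally,

$$\sum h_i^3-k=\sum(h_i-1)^2(h_i+2)\ge0.$$

Applying (8) to a minimizer and to $u^\circ$ shows that $E^*$ and $E(u^\circ)$ both equal $k/12+O(1)$. This determines $A$. Applying (8) to $u\in S$ gives the last claim. Lemma 2.3(1) gives $E^*\gtrsim k$. □

Let $q_i=\Delta u_i^\circ$, $q_0=q_1$ and $n_i=1+\min(i,k-i)$. By Lemma 2.2, $\sigma=q_i(1+O(1/n_i))$ and $\sigma\asymp q_i$ on an interior cell of $u^\circ$. On an end cell, Lemma 2.3(1) shows that both halves of equal mass have length $\asymp1$. Its mass is therefore comparable to the value of $\sigma$ at its free endpoint. Thus

$$|\log(q_{i+1}/q_i)|\lesssim1/n_i. \tag{9}$$

A *block* is an interval $B$ of indices on which $n_i\asymp n_B$ for some number $n_B$. It has $O(n_B)$ elements. By (9), all $q_i$ on $B$ are comparable to one number $q_B$, and $q_i/q_j=1+O(|i-j|/n_B)$ there.

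For a direction $v$ define

$$\eta_i=\frac{\Delta v_i}{q_i},\qquad\xi_i=\frac{v_i}{q_i},\qquad\|v\|^2=\sum_{i=1}^k\Big(\eta_i^2+\frac{\xi_i^2}{n_i^2}\Big).$$

On a block with $|B|\asymp n_B$, the Cauchy–Schwarz inequality gives

$$\max_B\xi_i^2\lesssim n_B\sum_{i\in B}\big(\eta_i^2+\xi_i^2/n_i^2\big). \tag{10}$$

The indices can be partitioned into such blocks, so $\xi_i^2\lesssim n_i\|v\|^2$ for every $i$. We also use Hardy's inequality: $\sum\zeta_i^2/n_i^2\lesssim\sum(\Delta\zeta_i)^2$ whenever $\zeta_0=\zeta_k=0$.

A *fine sweep* minimizes $E$ over $u_1,\dots,u_{k-1}$ in turn, within $\mathbf W$.

**Lemma 2.5**
There are absolute $\delta_0>0$ and $\Lambda\ge1$ with the following property. If $u\in S$ and a fine sweep from $u$ lowers $E$ by less than $\delta_0$, then $p_i\ge q_i/\Lambda$ for all $i$ and $\|u-u^\circ\|\le\Lambda$.

*Proof*
Let $s_i$ be the total length of the two cells adjacent to $u_i$ when that coordinate is updated. Then $s_i\ge h_{i+1}$ and $s_1\ge h_1$. By Lemma 2.4, at most an absolute number $j_0$ of the $s_i$ are below $\frac12$. At least one $s_i$ is not, because $\max h_i\geq1$.

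Put $s_*=\theta_0^{j_0}/2$ and $\delta_0=c_0s_*^3/2$, and suppose $s_i\ge s_*$. By Lemma 2.3(2), both cells have length at least $\theta_0s_i$ before the update, since otherwise the update would gain at least $\delta_0$. The same holds after the update, by optimality.

The left cell before the update is one of the cells produced at step $i-1$. The right cell after the update takes part in step $i+1$. Hence $s_{i\pm1}\ge\theta_0s_i$. Starting from a nearest index with $s_j\ge\frac12$, induction gives $s_i\ge s_*$ for all $i$. Each original cell is one of the two cells present before some update, so $h_i\ge\theta_0s_*$.

We now have $h_i\asymp1$. Put $\zeta_i=Y(u_i)-i$. Then $Y(u_i)\asymp i$, $k-Y(u_i)\asymp k-i$ and $|\zeta_i|\lesssim n_i$. Lemma 2.2 yields

$$|u_i-u_i^\circ|\lesssim q_i|\zeta_i|,\qquad\Big|\log\frac{p_i}{h_iq_i}\Big|\lesssim\frac{1+|\zeta_i|}{n_i}\lesssim1.$$

For end cells, the second estimate follows from the argument preceding (9). Since $\Delta\zeta_i=h_i-1$, Hardy's inequality and Lemma 2.4 finish the proof. □

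For $j=1,2,3$ define the convex sets

$$\mathcal K_j=\{u\in\mathbf W:\ p_i\ge q_i/(j\Lambda)\text{ for all }i,\ \ \|u-u^\circ\|\le j\Lambda\}.$$

Every minimizer $u^*$ lies in $\mathcal K_1$. With $\gamma=1/(6\Lambda)$, adding a direction of norm at most $\gamma$ maps $\mathcal K_1$ into $\mathcal K_2$ and $\mathcal K_2$ into $\mathcal K_3$.

Let $u\in\mathcal K_3$, so that $p_i\asymp q_i$. The points $s=u_{i-1}+\theta p_i$ and $s^\circ=u_{i-1}^\circ+\theta q_i$ satisfy $s\asymp s^\circ$ and $1-s\asymp1-s^\circ$. By (2),

$$|\log(I(s)/I(s^\circ))|\lesssim|s-s^\circ|/\hat s^\circ\lesssim1. \tag{11}$$

On the closure of an interior cell we therefore have

$$\sigma\asymp q_i,\qquad\hat s\asymp n_iq_i,\qquad N\asymp n_i,\qquad\operatorname{osc}\log I\lesssim1/n_i. \tag{12}$$

Thus $\alpha_i,\beta_i\asymp1$, and both equal $\frac12+O(1/n_i)$. On an end cell, $\bar I\asymp q_i^{3/2}$ and $N\lesssim1$. There one of $\alpha_i,\beta_i$ is zero, and the other is $\asymp1$ and at most 1, by (2) and (3).

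With $w$ as in Lemma 2.1, (12) gives

$$|\xi_i|\asymp q_i^{1/2}|w_i|,\qquad\frac{I(u_i)}{q_i}\Delta w_i=\eta_i+O\Big(\frac{|\xi_{i-1}|}{n_i}\Big), \tag{13}$$

the second relation for $2\le i\le k-1$. We put

$$\mathcal D_u(v)=\sum_{i=2}^{k-1}q_i(\Delta w_i)^2.$$

By (13), $\mathcal D_u(v)\lesssim\|v\|^2$. In class (LC), (4) gives $E''(u)[v,v]\gtrsim\mathcal D_u(v)$.

**Lemma 2.6**
For $u\in\mathcal K_3$ there are $\chi_i,\omega_i\ge0$ with $\sum\chi_i^2\lesssim1$ and $\sum_B\omega_i\lesssim1/n_B$ on every block, such that

$$\Big|E''(u)[v,v']-\tfrac12\sum\eta_i\eta_i'\Big|\lesssim\sum\chi_i|\eta_i\eta_i'|+|v|_\omega\|v'\|+\|v\|\,|v'|_\omega,$$

where $|v|_\omega^2=\sum\omega_i\xi_i^2$. Moreover $|v|_\omega\lesssim\|v\|$, and hence $|E''(u)[v,v']|\lesssim\|v\|\|v'\|$.

*Proof*
For $1\le i\le k-1$ take

$$\chi_i=\frac1{n_i}+\Big|\frac{p_i}{q_i}-1\Big|+\frac{|u_i-u_i^\circ|}{n_iq_i},\qquad\omega_i=\frac1{n_i^2}+|\kappa_i|+|\kappa_{i+1}|,$$

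and let the remaining values be zero. The bound on $\chi$ follows from $\|u-u^\circ\|\le3\Lambda$. For interior cells, (6) and (12) give $|\kappa_i|\lesssim\tilde\mu(V_i)$. For end cells, $|\kappa_i|\le1$. Lemma 2.2 now bounds $\sum_B\omega_i$, and (10) gives $|v|_\omega\lesssim\|v\|$.

By (11) and (12), interior cells satisfy

$$2p_i\alpha_i\beta_i\,q_i^2/I(u_i)^2=\tfrac12+O(\chi_i).$$

Insert this and (13) into the polarized form of (4). The errors in (13) are covered by the last two terms of the asserted bound. The $\kappa$-terms and the end cells contribute $O(|v|_\omega|v'|_\omega)$. □

**Lemma 2.7**
In class (P), $E''(u)[v,v]\ge-C\varepsilon_0\|v\|^2$ at every point of the convex hull of $S$ with positive masses. If $\varepsilon_0$ is small enough, then $E''(u)[v,v]\gtrsim\|v\|^2$ on $\mathcal K_3$.

*Proof*
Here $I$ varies by a factor $1+O(\varepsilon_0)$ on $(0,1)$, so $\sigma\asymp q_i\asymp1/k$. On both sets, $p_i\lesssim1/k$. By (6), interior cells have $|\kappa_i|\lesssim\varepsilon_0k^{-2}$. Their $\kappa$-terms in (4) total $O(\varepsilon_0k^{-2}\sum\xi_i^2)=O(\varepsilon_0\|v\|^2)$.

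End cells have $\alpha+\beta\in[\frac14,\frac34]$, so all the other terms are nonnegative. On $\mathcal K_3$ their sum is $\gtrsim k^{-1}\sum_{i=1}^k(\Delta w_i)^2$. This dominates $\|v\|^2$ by Hardy's inequality and (13). □

## 3. OPTIMIZATION-BASED MULTILEVEL ALGORITHM

### 3.1. Space decomposition

Let $J=\lceil\log_2k\rceil$. For $1\le l\le J$ put $m_l=2^{-l}k$, and take the nodes

$$\mathcal N_l=\{\lfloor jm_l\rfloor:0\le j\le2^l\}.$$

These meshes are nested, $\mathcal N_J=\{0,\dots,k\}$, and the intervals of level $l$ have between $m_l/2$ and $2m_l$ index steps.

Each interior node $b\in\mathcal N_l$ carries the usual piecewise linear hat function $\psi$ with $\psi_b=1$. Its *support* is the closed index interval between the neighbouring nodes. For the analysis we normalize it as $\phi=q_b\sqrt{m_l}\,\psi$.

All hats on level $J$ are called *admissible*. On a level $2\le l<J$, the admissible hats are those whose supports contain neither $0$ nor $k$. The support of an admissible hat is a block with $n_b\gtrsim m_l$, and $\|\phi\|\asymp1$.

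The *graded grid* $\mathcal G$ consists of the first and last interior nodes of all levels. It has at most $2J-1$ nodes and contains $1$ and $k-1$. Each interval $B$ between consecutive nodes of $\mathcal G$ is a mesh interval of some level, and is a block with $|B|\asymp n_B$. We call these the *graded intervals*. The coarsest space is

$$\mathcal C(u)=\{v:\ v_i=I(u_i)w_i,\ \ w\text{ affine on each graded interval}\}.$$

To first order, $w_i$ is the displacement of the cell boundary $Q(u_i)$.

**Lemma 3.1**

1. For hats $\psi,\psi'$ on levels $l,l'$, let $\Gamma_{\psi\psi'}=\sqrt{m_lm_{l'}}\,\big|\sum_i\Delta\psi_i\Delta\psi_i'\big|$. The matrix $\Gamma$ has norm $O(1)$ on $\ell^2$.
2. For admissible hats, $\|\sum a_\phi\phi\|^2\lesssim\sum a_\phi^2$.
3. If $v$ vanishes on $\mathcal G$, then $v=\sum a_\phi\phi$ over admissible hats, with $\sum a_\phi^2\lesssim\|v\|^2$.

*Proof*
Let $l\le l'$. The second difference of $\psi$ is $O(1/m_l)$ and is supported on three nodes of $\mathcal N_l$. Summation by parts shows that $\Gamma_{\psi\psi'}=0$ unless $\psi'$ is centred at one of them. So each hat has at most three nonzero entries on each level, of size $O(2^{-|l-l'|/2})$. Schur's test proves part 1.

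For part 2, group the hats by a graded interval containing their centre. Each group is supported in a block, and these blocks have bounded overlap. If $v$ is supported in a block $B$, Poincaré's inequality gives $\|v\|^2\asymp q_B^{-2}\sum(\Delta v_i)^2$. Now apply part 1.

For part 3, expand $v$ on each graded interval in the hierarchical basis. These hats are admissible and orthogonal for the form $\sum\Delta v_i\Delta v'_i$. The weights $q_i$ are comparable on the interval. □

The next lemma takes the place of strong convexity. It says that the energy controls the error modulo $\mathcal C(u)$.

**Lemma 3.2**
If $u\in\mathcal K_2$ and $u^*$ is a minimizer, then $u^*-u=v^g+v^f$, where $v^g\in\mathcal C(u)$, $v^f$ vanishes on $\mathcal G$, and

$$\|v^f\|^2\lesssim E(u)-E^*.$$

*Proof*
Put $v=u^*-u$, $u^s=u+sv$ and $w_i^s=v_i/I(u_i^s)$ for $0\le s\le1$. Then $u^s\in\mathcal K_2$ and $\|v\|\lesssim1$.

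Let $v^g$ correspond to the interpolant of $w^0$ on $\mathcal G$. On each graded interval, subtracting the interpolant does not increase $\sum(\Delta w_i^0)^2$. Poincaré's inequality and (13) then give $\|v^f\|^2\lesssim\mathcal D_u(v)$. It remains to bound $\mathcal D_u(v)$ by

$$d:=E(u)-E^*=\int_0^1s\,E''(u^s)[v,v]\,ds. \tag{14}$$

In class (P) this follows from Lemma 2.7. Assume (LC), and write $d=\sum e_i$, where $e_i\ge0$ is the contribution of cell $i$ in (4).

*Step 1: comparison with later times.* For an interior cell,

$$f_i(s)=I(u_{i-1}^s)I(u_i^s)\Delta w_i^s=v_iI(u_{i-1}^s)-v_{i-1}I(u_i^s)$$

is Lipschitz, and $f_i'(s)=v_{i-1}v_i\,\mu(V_i^s)$ almost everywhere. By (12),

$$q_i^{1/2}|\Delta w_i^0|\lesssim q_i^{1/2}|\Delta w_i^s|+|\xi_{i-1}\xi_i|\int_0^1\tilde\mu(V_i^t)\,dt. \tag{15}$$

For a graded interval $B=[j,j']$ let $Z=\bigcup_s[u_j^s,u_{j'}^s]$. On $Z$ we have $N\asymp n_B$ and $\sigma\asymp q_B$.

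Let $B^*$ consist of the indices of the endpoints of all closed cells that meet $Z$ at some time. By (12), and since $N\lesssim1$ on end cells, $B^*$ is a block with $n_{B^*}\asymp n_B$. The blocks $B^*$ thus have bounded overlap. With $\Xi=\max_{B^*}|\xi_i|$, (10) and Lemma 2.2 give

$$\Xi^2\lesssim n_B,\qquad\tilde\mu(Z)\lesssim1/n_B. \tag{16}$$

Square (15), sum over $i$, and integrate against $s\,ds$. At each time the cells are disjoint, so

$$\mathcal D_u(v)\lesssim d+\sum_B\Xi^4\tilde\mu(Z)^2.$$

It suffices to prove, for $\Xi>0$, that

$$\Xi^4\tilde\mu(Z)^2\lesssim\sum_{i\in B^*}e_i. \tag{17}$$

Fix a small absolute $c_1>0$.

*Step 2: some $i\in B^*\setminus\{0,k\}$ has $|\xi_i|\le c_1\Xi$.* By (13), if $c_1$ is small enough, $w^s$ has oscillation $\gtrsim q_B^{-1/2}\Xi$ on $B^*\setminus\{0,k\}$ for every $s$. The difference terms of (4) then give $\sum_{B^*}e_i\gtrsim\Xi^2/n_B$. This implies (17) by (16).

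*Step 3: all $i\in B^*\setminus\{0,k\}$ have $|\xi_i|>c_1\Xi$.* Fix $x\in Z$, and let $\operatorname{dist}(x,u^s)$ be its distance to the nearest $u_i^s$. That index lies in $B^*$, and $x$ has distance $\gtrsim q_B$ from $0$ and $1$.

The other points with indices in $B^*$ have spacing $\asymp q_B$ and constant speeds $\asymp q_B\Xi$. Therefore $O(1+\Xi)$ of them ever come within $q_B$ of $x$. For $\tau\le1$, each stays within $\tau q_B$ of $x$ for a time $O(\tau/\Xi)$. Take $\tau$ to be a small absolute multiple of $\min(1,\Xi)$. Then $\operatorname{dist}(x,u^s)\ge\tau q_B$ on a set of times of measure at least $\frac12$, and so

$$\int_0^1s\operatorname{dist}(x,u^s)\,ds\gtrsim q_B\min(1,\Xi).$$

For a cell meeting $Z$, including an end cell, (5) and (13) bound its $\kappa$-term in (4) from below by a constant times

$$\Xi^2q_B^{-1}\int_{V_i^s\cap Z}\operatorname{dist}(x,u^s)\,\tilde\mu(dx).$$

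Summing over cells and using Fubini's theorem,

$$\sum_{B^*}e_i\gtrsim\Xi^2\min(1,\Xi)\,\tilde\mu(Z).$$

By (16), $\Xi^2\tilde\mu(Z)\lesssim\min(1,\Xi^2)\le\min(1,\Xi)$. This proves (17). □

### 3.2. Description of the algorithm

To *relax level $l$* means to visit its admissible hats from left to right, each time replacing $u$ by a minimizer of $E$ on $(u+\mathbb R\phi)\cap\mathbf W$. Relaxing level $J$ is a fine sweep.

> **Algorithm 3.1. Successive correction $V(\nu_1,\nu_2)$ scheme with a graded coarsest grid**
>
> **Input:** a density $\rho$; $k\ge3$; any $u\in\mathbf W$; integers $\nu_1\ge1$, $\nu_2\ge0$.
>
> **Output:** cell boundaries $Q(u_i)$, with the centroids as generators.
>
> **Method:**
> 1. If $E(u)>E(u^\circ)$, replace $u$ by $u^\circ$.
> 2. For $l=J,\dots,2$, relax level $l$ a total of $\nu_1$ times.
> 3. Move to a point of $(u+\mathcal C(u))\cap\mathbf W$ that achieves at least half of the largest decrease of $E$ on this set.
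> 4. For $l=2,\dots,J$, relax level $l$ a total of $\nu_2$ times.
> 5. Repeat steps 2–4 until the desired accuracy is reached.

Let $d_n$ be the value of $E-E^*$ after step 1 and $n$ cycles.

**Theorem 3.1**
There is an absolute constant $C$, and for each $\nu_1\ge1$ there is $r<1$ depending only on $\nu_1$, with the following property. For every density in class (LC) or (P), every $k\ge3$, every $\nu_2\ge0$ and every input, Algorithm 3.1 satisfies

$$d_n\le r\,d_{n-1}\quad(n\ge1),\qquad d_0\le CE^*/k.$$

In particular, the quantizer obtained after $n$ cycles has energy at most $(1+Cr^n/k)E^*$.

### 3.3. Proof of uniform convergence

**Lemma 3.3**
Let $u\in\mathcal K_2\cap S$, let $\phi$ be admissible, and let $u+a\phi$ minimize $E$ on $(u+\mathbb R\phi)\cap\mathbf W$. Then

$$E(u)-E(u+a\phi)\gtrsim\min(a^2,1),$$

provided in class (P) that $\varepsilon_0$ is small enough.

*Proof*
We first show that $E''[\phi,\phi]\gtrsim1$ on $\mathcal K_3$. In class (P) this is Lemma 2.7. In class (LC), let $b$ be the centre and $m$ the mesh size of $\phi$. The corresponding $w$ has $w_b\asymp\sqrt{m/q_b}$. It vanishes at an endpoint of the support that lies in $[1,k-1]$. By Cauchy–Schwarz, $\mathcal D(\phi)\gtrsim q_bw_b^2/m\gtrsim1$.

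Let $f(s)=E(u+sa\phi)$, which is $C^2$ on $[0,1)$ and minimal at $1$. By the mean value theorem there are $s_j\uparrow1$ with $f'(s_j)\le0$. Letting $j\to\infty$ in

$$f(0)-f(s_j)=-s_jf'(s_j)+\int_0^{s_j}sf''(s)\,ds$$

gives $f(0)-f(1)\ge\int_0^1sf''(s)\,ds$. For $s\le\min(1,\gamma/\|a\phi\|)$ the point lies in $\mathcal K_3$. This range contributes $\gtrsim\min(a^2,1)$.

The rest of the integral is nonnegative in class (LC). In class (P) it is at least $-C\varepsilon_0a^2$, and it suffices to check that $|a|\lesssim1$. Both endpoints of the segment lie in $S$, and they agree at the ends of the support. By Lemma 2.4 and Cauchy–Schwarz, their values of $Y(u_b)$ differ by $O(\sqrt m)$. Since $\sigma\asymp q_b$, this difference is $\asymp|a|\sqrt m$. □

For the rest of this section, constants may depend on $\nu_1$.

**Lemma 3.4**
There is $\delta_1>0$ with the following property. Suppose that step 2 takes $u\in S$ to $\tilde u$, with $\delta=E(u)-E(\tilde u)<\delta_1$. Then $\tilde u\in\mathcal K_2$, and

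$$|\langle E'(\tilde u),v\rangle|\lesssim\sqrt\delta\,\|v\|\quad\text{for every $v$ vanishing on }\mathcal G.$$

*Proof*
Take $\delta_1\le\delta_0$, so that $u\in\mathcal K_1$ by Lemma 2.5. List the corrections in order as $a_1\phi_1,a_2\phi_2,\dots$; each hat occurs $\nu_1$ times.

As long as the iterates preceding these corrections lie in $\mathcal K_2$, Lemma 3.3 gives $\sum a_j^2\lesssim\delta$, if $\delta_1$ is small. By Lemma 3.1(2), any subsum of the corrections then has norm $O(\sqrt\delta)\le\gamma$. By induction, $u$ plus any subsum of all the corrections lies in $\mathcal K_2$, and

$$\sum_ja_j^2\lesssim\delta,\qquad\|\tilde u-u\|\lesssim\sqrt\delta. \tag{18}$$

Let $\phi_j$ have centre $b_j$ and mesh size $m^{(j)}$. Let $\mathcal I_j$ be the set of $i\le j$ for which the supports of $\phi_i$ and $\phi_j$ meet, and put $v^j=\sum_{i\in\mathcal I_j}a_i\phi_i$.

The derivative of $E$ along $\phi_j$ vanishes after correction $j$. It depends only on the coordinates in the support of $\phi_j$. Hence

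$$-\langle E'(u),\phi_j\rangle=\int_0^1E''(u+sv^j)[v^j,\phi_j]\,ds. \tag{19}$$

The levels are visited from fine to coarse. So $v^j$ and $\phi_j$ are supported in $O(m^{(j)})$ consecutive indices of a block around $b_j$. Put $t_j=m^{(j)}/n_{b_j}\lesssim1$. We estimate the terms of Lemma 2.6.

* The values of $\eta$ for $\phi_j$ are $O((m^{(j)})^{-1/2})$. Thus the $\chi$-term is $O((m^{(j)})^{-1/2}\|v^j\|)$.
* Both directions satisfy $\max\xi_i^2\lesssim m^{(j)}\|\cdot\|^2$. Thus the $\omega$-terms are $O(t_j^{1/2}\|v^j\|)$.
* Replacing $q_i$ by $q_{b_j}$ in $\sum\eta_i\eta_i'$ costs $O(t_j\|v^j\|)$. What remains is $O(\sum_i\Gamma_{ij}|a_i|)$, where $\Gamma_{ij}$ is the entry of $\Gamma$ for the two hats.

By (19) and Lemma 3.1(2),

$$\langle E'(u),\phi_j\rangle^2\lesssim\Big(\sum_i\Gamma_{ij}|a_i|\Big)^2+\Big(\frac1{m^{(j)}}+t_j\Big)\sum_{i\in\mathcal I_j}a_i^2.$$

For fixed $i$, each level contains $O(1)$ indices $j$ with $i\in\mathcal I_j$. All of them satisfy $n_{b_j}\asymp n_{b_i}$ and $\frac12\le m^{(j)}\lesssim n_{b_i}$. The factors $1/m^{(j)}+t_j$ therefore form two geometric series with bounded sums. Lemma 3.1(1) and (18) give

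$$\sum_j\langle E'(u),\phi_j\rangle^2\lesssim\delta.$$

Lemma 3.1(3) now proves the desired bound with $u$ in place of $\tilde u$. Lemma 2.6 and (18) transfer it to $\tilde u$. □

*Proof of Theorem 3.1*
Step 1 and Lemma 2.4 give $d_0\le A\lesssim E^*/k$. No step increases $E$, so all iterates lie in $S$.

Consider a cycle that starts with excess $d$, and let $\delta$ be the decrease in step 2. If $\delta\ge\delta_1$, then $\delta\ge(\delta_1/A)d$, which is the desired contraction.

Otherwise Lemma 3.4 applies. Put $\tilde d=d-\delta$ and $v=u^*-\tilde u$. By Lemma 3.2, $v=v^g+v^f$ with $\|v^f\|^2\lesssim\tilde d\le A$. For $t>0$ below a fixed constant, both $\tilde u+2tv$ and $\tilde u-2tv^f$ lie in $\mathcal K_3$, where $E$ is convex. Their midpoint is $\tilde u+tv^g$.

Convexity and Lemmas 2.6 and 3.4 give

$$E(\tilde u+2tv)\le E(\tilde u)-2t\tilde d,\qquad E(\tilde u-2tv^f)\le E(\tilde u)+Ct\sqrt{\delta\tilde d}+Ct^2\tilde d.$$

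Average these inequalities, fix $t$ small enough, and use Young's inequality. We obtain

$$E(\tilde u)-E(\tilde u+tv^g)\ge\tfrac t2\tilde d-C\delta.$$

The point $\tilde u+tv^g$ is a competitor in step 3. The decrease $\delta'$ in that step thus satisfies $2\delta'\ge t\tilde d/2-C\delta$. Hence $d=\tilde d+\delta\lesssim\delta+\delta'$, and step 4 can only lower the energy further. □

In class (LC), step 1 only removes a transient. If it is omitted, the same proof applies with $A$ enlarged to the initial excess. The iteration then converges linearly from every point of $\mathbf W$, at first with a factor depending on that excess. The factor $r$ applies once the iterates enter $S$.

### 3.4. Computational complexity

The supports of all hats contain $O(k\log k)$ cells in total. Step 3 has at most $2J-1$ unknowns and a tridiagonal Hessian. In class (LC), every subproblem is convex. Theorem 3.1 bounds the number of cycles; as in the convergence theorem of Reference [9], the work inside the subproblems is not counted.

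## 4. THE SIZE OF THE COARSEST GRID

We now show that the growth of $\dim\mathcal C(u)$ cannot be avoided. The obstruction is a density whose logarithm bends only at the optimal cell boundaries. The interior $\kappa$-terms of (4) then vanish.

**Theorem 4.1**
For every $k\ge3$ there is a log-concave density on a bounded interval, with minimizer $u^*$, that has the following property. Replace $\mathcal C(u)$ by any family of $M$-dimensional subspaces that is continuous in $u$ near $u^*$; the family may depend on the density. Then there are starting points $u\to u^*$ for which the result $u^+$ of steps 2–4 satisfies

$$\liminf\frac{E(u^+)-E^*}{E(u)-E^*}\ge1-C\,\frac{(M+1)^2}{\log^2k},$$

where $C$ depends only on $\nu_1,\nu_2$. This remains true if the omitted end hats of levels $2,\dots,J-1$ are also relaxed.

*Proof*
*The density.* Let $\log\rho$ be continuous, and affine on $k$ consecutive intervals of Euclidean widths $\ell_i$, with increment $x_i=3/(2i)$ on the $i$th interval. The centroid of this interval has relative position $\lambda(x_i)$, where

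$$\lambda(x)=\frac1{1-e^{-x}}-\frac1x=\frac12+\frac x{12}+O(x^3),\qquad\lambda(x)\le\frac12+\frac x{12}\quad(x>0).$$

Choose $\ell_{i+1}/\ell_i=(1-\lambda(x_i))/\lambda(x_{i+1})$, so that the intervals form a CVT. Then

$$\frac{\ell_{i+1}}{\ell_i}\ge\frac{(4i-1)(i+1)}{i(4i+5)}\ge\frac i{i+1}.$$

The slopes $x_i/\ell_i$ are therefore nonincreasing, and $\rho$ is log-concave. By Lemma 2.1 this CVT is a minimizer $u^*$.

Also $\ell_{i+1}/\ell_i=1-1/(2i)+O(i^{-2})$. So $\ell_i\asymp\ell_1i^{-1/2}$, while $\rho$ grows like $i^{3/2}$. Since $u^*\in\mathcal K_1$, we get $q_i\asymp p_i\asymp q_1i$.

The function $I$ is affine on each cell. By (6), $\kappa_i=0$ on interior cells and $\kappa_1\asymp1$. Thus $\mathcal A=E''(u^*)$ satisfies $\mathcal A[v,v]\gtrsim\mathcal D_{u^*}(v)+\xi_1^2$ and is positive definite. Moreover $\mathcal A[v,v]\asymp\mathcal D_{u^*}(v)$ when $v_1=v_{k-1}=0$.

*Modes of low energy.* Put $D=\lfloor\log_4(k/2)/(M+2)\rfloor$. If $D=0$, the claim is trivial for large $C$. Otherwise, for $1\le j\le M+2$, take $v_i=I(u_i^*)w_i$ with

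$$w_i=\Big(1-\frac{|\log_2i-(2j-1)D|}{D}\Big)_+.$$

These directions are supported in $[4^{(j-1)D},4^{jD}]\subset[1,k/2]$ and vanish at the endpoints. They are orthogonal for both $\mathcal A$ and $\sum\xi_i^2/n_i^2$. Each satisfies

$$\mathcal A[v,v]\lesssim q_1\sum_{i}\frac{i}{(iD)^2}\lesssim\frac{q_1}D,\qquad\sum_i\frac{\xi_i^2}{n_i^2}\asymp q_1\sum_i\frac{w_i^2}i\gtrsim q_1D,$$

where the sums run over the support. By the min–max principle, $\mathcal A$ has at least $M+2$ eigenvalues $O(D^{-2})$ relative to $\|\cdot\|^2$. Every $v$ in the span of the corresponding eigenvectors satisfies

$$|\mathcal A[v,e]|\lesssim D^{-1}\mathcal A[v,v]^{1/2}\|e\|\quad\text{for all }e. \tag{20}$$

*The end hats.* Near the right end the $q_i$ are comparable. With our usual normalization, the right end hats satisfy $\mathcal A[\phi,\phi]\gtrsim1$ by the argument of Lemma 3.3. They satisfy Lemma 3.1(2) by Hardy's inequality and Lemma 3.1(1).

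Normalize a left end hat with centre $b$ by $\phi_i=q_1i$ for $i\le b$. Then $\mathcal A[\phi,\phi]\gtrsim\xi_1^2=1$. If $\phi^\sharp$ is the coarsest such hat, then

$$\|\phi-\phi^\sharp\|^2\lesssim\sum_{i>b}i^{-2}\lesssim1/b.$$

The centres grow geometrically. So a combination $\sum a_\phi\phi$ of left end hats lies within $O((\sum a_\phi^2)^{1/2})$ of $\mathbb R\phi^\sharp$.

*One cycle.* Choose $v\ne0$ in the spectral subspace above, $\mathcal A$-orthogonal to $\mathcal C(u^*)$ and to $\phi^\sharp$. Start at $u=u^*+tv$, and let $t\to0$ with $k$ fixed. Since $E$ is convex and $\mathcal A$ is positive definite, all iterates of the cycle stay within $O_k(t)$ of $u^*$.

Let $\delta=E(u)-E(u^+)$. A line search with step $a\phi$ gains $\gtrsim a^2$ for small $t$, so the squared steps sum to $O(\delta)$. By Lemma 3.1(2), the preceding paragraph, and the continuity of $\mathcal C$,

$$u^+-u\in\mathcal C(u^*)+\mathbb R\phi^\sharp+e+o(t),\qquad\|e\|\lesssim\sqrt\delta.$$

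Convexity and (20) now give

$$\delta\le-\langle E'(u),u^+-u\rangle=-t\mathcal A[v,e]+o(t^2)\lesssim tD^{-1}\mathcal A[v,v]^{1/2}\sqrt\delta+o(t^2).$$

Therefore $\delta\lesssim D^{-2}t^2\mathcal A[v,v]+o(t^2)$. On the other hand, $E(u)-E^*=\frac12t^2\mathcal A[v,v]+o(t^2)$. Since $D\gtrsim\log k/(M+1)$, the theorem follows. □

## 5. CONCLUSION

With mass coordinates, a companding start and a graded coarsest grid, the one-dimensional energy-based V-cycle has one convergence factor for all $k\ge3$, all log-concave densities and all small $C^2$ perturbations of a constant. Among coarsest spaces that vary continuously with the iterate, dimension of order $\log k$ is both sufficient and necessary for this relaxation.

We have not computed a numerical value of $r$, and we report no experiments. The theorems concern Algorithm 3.1, not the residual functional of Reference [9], and they do not extend as proved to higher dimensions.
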